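# Eliciting Production Possibilities from Imperfect Measurements: When Finitely Many Continuous Reports Suffice, One Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral manager knows the density of his firm's capacity, which may be any positive density. The center will see only a measurement of capacity, whose conditional law it knows. It wants a quantile, or another real statistic defined by one bounded, continuous, oriented moment condition. We prove the following for every measurement technology. If a scheme with bounded payments reveals the statistic through finitely many numbers that depend continuously on the density, then a scheme with bounded payments reveals it through one number. The same holds for payments of finite variance. For additive errors and bounded ranges of capacity we give a necessary and sufficient condition for a quantile to be revealed in this way. If the error is log-concave and payments are bounded, the condition is that the error density have a jump.

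## Introduction

A center wants to learn from a manager the output that his firm will fail to exceed with probability $r$. Weitzman [22] described a bonus scheme under which this quantile is the manager's best answer, and Thomson [20] found all such schemes. In both papers the center eventually sees the variable about which it asks.

Production possibilities are seldom seen. What is recorded is capacity, less idle time, plus errors of measurement. Thomson comes near this issue twice. He shows that it is not enough to know whether the target was met (his Section II.5), and he considers an output distributed uniformly below an unknown ceiling (II.6).

If messages can be arbitrarily long, imperfect measurement does little harm. The center can elicit the entire distribution of the measurement and then remove the error; see [2] for elicitation with unrestricted messages. But the attraction of Thomson's schemes is that one number is transmitted. It is also known that a few auxiliary numbers can rescue a statistic that cannot be elicited alone, such as the variance or the expected shortfall [9, 10, 14]. We therefore ask which measurements allow a quantile to be elicited with finitely many numbers, and how many are needed.

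Call a scheme *finite* if the manager announces finitely many numbers and has a best answer that varies continuously with his density. All positive densities are admitted. The answers are as follows.

- For any measurement technology, and for bounded or finite-variance payments, either one number suffices or no finite scheme works. This holds for quantiles, probabilities and all other statistics satisfying condition (1) below. The reason is that the closed convex hull of a finite scheme always contains pieces of schemes of Thomson's form (Proposition 1).
- With additive errors and either class of payments, a quantile can be elicited by a finite scheme on every bounded range if and only if $|y|$ has an unbiased estimator of that class on every bounded range (Proposition 2).
- With log-concave additive errors, bounded payments and a bounded range, a finite scheme for a quantile exists if and only if the error density has a jump (Proposition 3). Uniform, exponential and half-normal errors pass this test. Normal, logistic and Laplace errors fail it.
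- With a uniform error, bounded payments and a bounded range, every quantile therefore takes one number. Yet no finite scheme reveals the probability that capacity lies below a given level.

The construction of one-number schemes by integrating a moment condition is due to Osband [16]; see also [7, 14, 19]. The lower bounds on the number of reports in [5, 10, 13] concern reports that solve moment conditions in the observed variable. That assumption cannot be made here, since it fails for schemes that do work (comment 5).

Correcting a given loss for measurement error is an established idea [18, 21]. The obstacle that a kink presents to unbiased estimation in regular models is also known [11, 12]. For certain one-sided errors, unbiased estimators of a hinge function appear in [8], and the estimation of quantiles from noisy samples is studied in [4]. What is new is the necessity result: within finite schemes, auxiliary reports never avoid the need to correct a loss of Thomson's form.

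Section I proves the general result. Section II draws its consequences.

## I. Characterization of the measurements that permit elicitation

Capacity $y$ lies in an open set $Y\subset\mathbb R^d$. Whenever quantiles are discussed, $Y$ is an interval. The center observes $z$, drawn from a known Markov kernel given $y$. The manager knows the density $f$ of $y$, which belongs to the set $\mathcal F$ of all densities positive a.e. on $Y$.

Write $\langle h,u\rangle=\int hu\,dy$ for $h\in L^\infty(Y)$ and $u\in L^1(Y)$. Functions of $y$ that agree a.e. are identified. In $L^\infty$, "closed" and "compact" refer to the weak\* topology.

The center wants a statistic $x^*(f)$, which maps $\mathcal F$ onto an open interval $X$. We assume that there are functions $V_x\in L^\infty$, $x\in X$, such that

$$
|V_x|\le1,\qquad x\mapsto\langle V_x,u\rangle\text{ is continuous for all }u\in L^1,\qquad \operatorname{sign}\langle V_x,f\rangle=\operatorname{sign}\,(x^*(f)-x). \tag{1}
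$$

For the $r$-quantile, $0<r<1$, take $V_x(y)=r-\mathbf 1\{y\le x\}$. Probabilities of events satisfy (1), as do means and expectiles on a bounded interval. By the sign condition, $x^*$ is continuous in the $L^1$ norm.

For a finite nonnegative measure $\gamma$ on $X$, define the weak\* integral

$$
T_\gamma(x,\cdot)=\int_{\theta\le x}V_\theta\,d\gamma(\theta). \tag{2}
$$

For the quantile, with $g(x)=\gamma((-\infty,x])$, this is

$$
T_\gamma(x,y)=\begin{cases}(r-1)g(x)+g(y)&\text{a.e. if }y\le x,\\ r\,g(x)&\text{if }y>x,\end{cases} \tag{3}
$$

which is Thomson's form, apart from an added function of $y$.

A *scheme* consists of a set $M$ of messages and payments $H(m,z)$, measurable in $z$. For a function $W$ of $z$ put

$$
N_p(W)=\operatorname*{ess\,sup}_{y\in Y}\,\big(\mathrm E[\,|W(z)|^p\mid y]\big)^{1/p}\quad(1\le p<\infty),\qquad N_\infty(W)=\sup_z|W(z)|.
$$

The scheme is of *class $p$* if $N_p(H(m,\cdot))<\infty$ for each $m$. No uniformity in $m$ is required. For finite $p$, this says exactly that each payment has a finite $p$-th moment under every $f\in\mathcal F$. All schemes are taken to be at least of class 1. Put

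$$h_m(y)=\mathrm E[H(m,z)\mid y].$$

A *best answer* for $f$ maximizes $\langle h_m,f\rangle$. We use three terms.

- The scheme *reveals* $x^*$ if every density has a best answer, and two densities with a common best answer have the same value of $x^*$.
- It is *finite* if $M\subset\mathbb R^k$ for some $k$, and a best answer $m(f)$ can be selected so that $m(\cdot)$ is continuous on the convex hull of any finite set of densities.
- It is *direct* if $M=X$ and $x^*(f)$ is the only best answer for $f$.

A direct scheme is finite and reveals $x^*$. We extend $x^*(\cdot)$ and $m(\cdot)$ to positive multiples of densities by ignoring the multiple.

Besides basic functional analysis, two theorems are needed.

*Borsuk–Ulam* [15]. A continuous map from a $k$-dimensional sphere to $\mathbb R^k$ takes the same value at some pair of antipodal points.

*Nagumo* [1, Chapter 1]. Let $S$ be a locally compact subset of a Euclidean space, and $v$ a continuous vector field on $S$. Suppose that $\liminf_{\varepsilon\downarrow0}\operatorname{dist}(\eta+\varepsilon v(\eta),S)/\varepsilon=0$ for every $\eta\in S$. Then from each point of $S$ there starts a solution of $\dot\eta=v(\eta)$ that stays in $S$ for a positive time.

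Suppose from now on that a finite scheme reveals $x^*$. Fix an open interval $J$ with both endpoints in $X$. Write $M$ as a countable union of nonempty sets $M_n$, on each of which the functions $h_m$ are uniformly bounded. Steps 1 to 5 use only the functions $h_m$, and not the way in which they arise from $z$.

Choose $f_*\in\mathcal F$ with $x^*(f_*)\in J$. Let $B$ be the Banach space of functions $u$ with finite norm $\|u/f_*\|_\infty$. It is dense in $L^1$, and its norm dominates the $L^1$ norm. Put $G(u)=\sup_{m\in M}\langle h_m,u\rangle$.

**Step 1.** *There are an index $n$ and an open ball $O$ of $B$, consisting of positive functions with $x^*\in J$, on which $G$ coincides with*

$$\Pi(u)=\sup_{m\in M_n}\langle h_m,u\rangle .$$

*If $\Pi$ is affine on a segment of $O$, then $x^*$ has the same value at its two ends.*

*Proof.* Let $U$ be the set of $f\in B$ such that $\operatorname{ess\,inf}f/f_*>0$ and $x^*(f)\in J$. It is open and nonempty. The function $G$ is lower semicontinuous, and the supremum over each $M_n$ is continuous. So the set on which these two agree is closed in $U$. Since best answers exist, these sets cover $U$. By Baire's theorem one of them contains a ball $O$.

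Suppose $\Pi$ is affine on a segment of $O$, and let $m$ be a best answer at its midpoint. Then $\Pi-\langle h_m,\cdot\rangle$ is affine and nonnegative on the segment, and zero at the midpoint. Hence $m$ is a best answer at both ends. ∎

Let $\mathcal H$ be the closed convex hull of $\{h_m:m\in M_n\}$. It is compact, and by separation

$$
\mathcal H=\{h\in L^\infty:\langle h,u\rangle\le\Pi(u)\text{ for all }u\in L^1\}. \tag{4}
$$

Say that $h\in\mathcal H$ is *optimal at* $u$ if $\langle h,u\rangle=\Pi(u)$. These $h$ are the subgradients of $\Pi$ at $u$. If $h$ is optimal at two points of $O$, then $\Pi$ is affine between them, so they have the same $x^*$.

Let $D\subset O$ be a compact convex set of finite positive dimension, with relative boundary $\partial D$. Call $D$ a *trap* if, for some affine function $\ell$, no minimizer of $\Pi-\ell$ over $D$ lies on $\partial D$.

**Step 2.** *There is a trap $D$ of greatest dimension. Some $h^0\in\mathcal H$ is optimal at a point of $D$ and at no point of $\partial D$.*

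*Proof.* Take $f\in O$. By (1), $V_{x^*(f)}\ne0$, so $\langle V_{x^*(f)},u\rangle\ne0$ for some $u\in B$. For small $\varepsilon>0$, the ends of the segment $[f,f+\varepsilon u]$ have different values of $x^*$. By Step 1, $\Pi$ is not affine on this segment. Subtracting the chord shows that the segment is a trap.

Suppose a trap had dimension greater than $k$. The minimizers of $\Pi-\ell$ form a compact convex set in its relative interior. Let $f$ be an extreme point of that set. Apply the Borsuk–Ulam theorem to $m(\cdot)$ on a small $k$-sphere in the trap, centered at $f$. We obtain $u\ne0$ with $m(f+u)=m(f-u)=m$, and then

$$
\Pi(f)\ge\langle h_m,f\rangle=\tfrac12\Pi(f+u)+\tfrac12\Pi(f-u).
$$

So $f+u$ and $f-u$ are minimizers, which contradicts the choice of $f$. (Borsuk's theorem is used in a similar way for continuous encodings in approximation theory [6].)

Now let $D$ be a trap of greatest dimension. Adjust $\ell$ so that $\min_D(\Pi-\ell)=0$, the minimum being attained at $f$. On the directions of $D$, the linear part of $\ell$ is dominated by the directional derivative of $\Pi$ at $f$. By the Hahn–Banach theorem it extends to a subgradient $h^0$ of $\Pi$ at $f$. Then $\langle h^0,\cdot\rangle=\ell$ on $D$. ∎

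In the next two steps, $E$ is a finite-dimensional subspace of $B$ containing $D$, with a Euclidean norm $|\cdot|$. The restriction to $E$ of an element of $L^\infty$ is regarded as a vector of $E$. The restrictions of the elements of $\mathcal H$ form a compact convex set $\mathcal H_E$, whose support function is $\Pi|_E$. Define

$$
S=\{\eta\in\mathcal H_E:\ \eta\text{ is optimal at some point of }D\text{ and at no point of }\partial D\}.
$$

This set is the difference of two compact sets, so it is locally compact. It contains the restriction of $h^0$.

**Step 3.** *Let $\eta\in S$ be optimal at $f\in D$. Let $\eta_j\in\mathcal H_E$ be optimal at $f_j\in E$, with $(\eta_j,f_j)\to(\eta,f)$. Then $\eta_j\in S$ for all large $j$.*

*Proof.* Choose $\rho>0$ so small that the closed $\rho$-neighborhood of $D$ in $E$ lies in $O$, and that $\Pi-\eta>0$ on the closed $\rho$-neighborhood of $\partial D$. For large $j$, $\Pi-\eta_j$ is also positive on the latter set.

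Write $f_j=d_j+t_ju_j$, where $d_j$ is the orthogonal projection of $f_j$ on the affine hull of $D$, $t_j\ge0$ and $|u_j|=1$. Since $f\notin\partial D$, for large $j$ we have $d_j\in D$ and $t_j<\rho$.

Suppose that for such a $j$ the vector $\eta_j$ is optimal nowhere on $D$. Then $t_j>0$. Consider the cylinder

$$
Z=\{d+tu_j:\ d\in D,\ 0\le t\le\rho\}\subset O .
$$

The function $\Pi-\eta_j$ is nonnegative on $Z$ and vanishes at $f_j$. It is at least some $c>0$ on the base and on the lateral surface. Choose $0<\varepsilon<c/\rho$.

The function $\Pi-\eta_j+\varepsilon t$ equals $\varepsilon t_j$ at $f_j$. It is at least $c$ on the base and lateral surface, and at least $\varepsilon\rho$ on the top. Both numbers exceed $\varepsilon t_j$. So $Z$ is a trap of greater dimension than $D$, which is impossible. ∎

**Step 4.** *There is $\tau>0$, independent of $E$, with the following property. For some continuous nondecreasing $\xi:[0,\tau]\to x^*(D)$, the restriction to $E$ of*

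$$
h^0+\int_0^tV_{\xi(s)}\,ds \tag{5}
$$

*belongs to $S$ for every $t\le\tau$.*

*Proof.* For $\eta\in S$, let $x(\eta)$ be the common value of $x^*$ at the points of $O$ where $\eta$ is optimal. Because $D$ is compact and $x^*$ is continuous, $x(\cdot)$ is continuous on $S$. Let $v(\eta)$ be the restriction of $V_{x(\eta)}$. By (1), $v$ is a bounded continuous vector field.

a) *The field is tangent to $S$.* Let $\eta\in S$ be optimal at $f\in D$, and write $v=v(\eta)$. Fix a closed ball in $E\cap O$ centered at $f$. For $\varepsilon>0$, let $f_\varepsilon$ minimize over this ball the function

$$
u\mapsto\Pi(u)-\langle\eta+\varepsilon v,u\rangle+\tfrac\varepsilon2|u-f|^2 .
$$

This function vanishes at $f$, because $\langle v,f\rangle=0$. Hence

$$
\big[\Pi(f_\varepsilon)-\langle\eta,f_\varepsilon\rangle\big]+\tfrac\varepsilon2|f_\varepsilon-f|^2\le\varepsilon\langle v,f_\varepsilon\rangle . \tag{6}
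$$

Both terms on the left are nonnegative. Let $f'$ be a limit point of $f_\varepsilon$ as $\varepsilon\to0$. The first term tends to zero, so $\eta$ is optimal at $f'$. Thus $x^*(f')=x(\eta)$ and $\langle v,f'\rangle=0$. Dividing (6) by $\varepsilon$ now gives $f'=f$.

Therefore $f_\varepsilon\to f$, and $f_\varepsilon$ is eventually interior to the ball. The first-order condition says that

$$
\eta_\varepsilon=\eta+\varepsilon v-\varepsilon(f_\varepsilon-f)
$$

belongs to $\mathcal H_E$ and is optimal at $f_\varepsilon$. By Step 3, $\eta_\varepsilon\in S$ for small $\varepsilon$. So $\operatorname{dist}(\eta+\varepsilon v,S)=o(\varepsilon)$.

b) *A solution lasts for a time that does not depend on $E$.* Put

$$
\delta=\min_{f\in\partial D}\big(\Pi(f)-\langle h^0,f\rangle\big)>0,\qquad \tau=\frac{\delta}{2\max_{f\in\partial D}\|f\|_1}.
$$

By Nagumo's theorem there is a maximal solution $\eta(t)\in S$, $0\le t<\bar t$, starting from the restriction of $h^0$. Since $|V_x|\le1$, we have $\Pi-\eta(t)\ge\delta/2$ on $\partial D$ as long as $t\le\tau$. If $\bar t\le\tau$, then $\eta(t)$ would converge to a point of $S$ as $t\to\bar t$, and the solution could be continued. Thus $\bar t>\tau$. With $\xi(t)=x(\eta(t))$, the solution is the restriction of (5).

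c) *The function $\xi$ is nondecreasing.* Otherwise there are $t<t'$ with $\xi(s)<\xi(t)$ for all $s\in(t,t']$. Let $\eta(t)$ be optimal at $f\in D$, so that $x^*(f)=\xi(t)$. By (1),

$$
\langle\eta(t')-\eta(t),f\rangle=\int_t^{t'}\langle V_{\xi(s)},f\rangle\,ds>0 .
$$

This contradicts the optimality of $\eta(t)$ at $f$. ∎

**Step 5.** *There is a nonzero finite measure $\gamma$, with compact support in $J$, such that*

$$
h^0+T_\gamma(x,\cdot)\in\mathcal H\qquad\text{for all }x\in X. \tag{7}
$$

*If $m\mapsto h_m$ is weak\* continuous, each function in (7) equals $h_m$ for some $m\in M$.*

*Proof.* Take increasing finite-dimensional subspaces $E_j$ of $B$, containing $D$, whose union is dense in $L^1$. Step 4 provides nondecreasing functions $\xi_j$ on the same interval $[0,\tau]$, with values in the compact set $x^*(D)\subset J$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing $\xi$. Let $h^t$ be given by (5) with this $\xi$.

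By (1) and dominated convergence, $\langle h^t,u\rangle\le\Pi(u)$ on $\bigcup_jE_j$. By continuity the inequality holds on $L^1$, so $h^t\in\mathcal H$ by (4). Since $D$ is compact and finite-dimensional, $h^t$ is also optimal at some point of $D$.

Let $\gamma$ be the image under $\xi$ of Lebesgue measure on $[0,\tau]$. For each $x$, the set $\{s:\xi(s)\le x\}$ is an initial segment of $[0,\tau]$, possibly empty. If its length is $t$, then $h^0+T_\gamma(x,\cdot)=h^t$. This proves (7).

For the last assertion, let $h\in\mathcal H$ be optimal at $f\in O$, and let $u\in B$. For small $\varepsilon>0$ put $m_\varepsilon=m(f+\varepsilon u)$. Then

$$
\langle h_{m_\varepsilon}-h,\,f+\varepsilon u\rangle\ge0\ge\langle h_{m_\varepsilon}-h,\,f\rangle ,
$$

so $\langle h_{m_\varepsilon}-h,u\rangle\ge0$. In the limit $\langle h_{m(f)}-h,u\rangle\ge0$. As $u\in B$ is arbitrary, $h=h_{m(f)}$. ∎

We now return to the measurement. Let $\mathcal A_p$ be the set of functions $y\mapsto\mathrm E[W(z)\mid y]$ with $N_p(W)\le1$. It is convex and symmetric.

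**Step 6.** *Let $1<p\le\infty$. The set $\mathcal A_p$ is compact. If the scheme is of class $p$, there is a finite measure $\gamma$ of full support in $X$ such that $T_\gamma(x,\cdot)\in\mathcal A_p$ for all $x$.*

*Proof.* Fix any $f_0\in\mathcal F$. Let $\lambda$ be the law of $z$ under $f_0$, and let $q=\min(p,2)$. The functions $W$ with $N_p(W)\le1$ form a bounded convex subset of $L^q(\lambda)$. It is norm closed, as one sees by passing to an a.e. convergent subsequence and using Fatou's lemma. Hence it is weakly compact.

Conditional expectation is a contraction from $L^q(\lambda)$ to $L^q(f_0\,dy)$. So $\mathcal A_p$ is weakly compact in the latter space. It lies in the unit ball of $L^\infty$, where that weak topology agrees with the weak\* topology.

Apply Steps 1 to 5 with $M_n=\{m:N_p(H(m,\cdot))\le n\}$, discarding empty sets. Then $\mathcal H\subset n\mathcal A_p$, and (7) gives $T_\gamma(x,\cdot)\in2n\mathcal A_p$. After multiplying $\gamma$ by a positive constant, we may assume that its mass is at most 1 and that $T_\gamma(x,\cdot)\in\mathcal A_p$ for all $x$.

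Do this for each of the intervals $J_1,J_2,\dots$ with rational endpoints in $X$, obtaining measures $\gamma_i$. The measure $\sum_i2^{-i}\gamma_i$ has the required properties. ∎

The six steps give the main result.

**Proposition 1.** *Let $x^*$ satisfy (1), and let the measurement technology be arbitrary.*

*(i) Suppose a finite scheme reveals $x^*$. Let $J$ be an open interval with endpoints in $X$, and let $M=\bigcup M_n$ with the $h_m$ uniformly bounded on each $M_n$. Then, for some $n$, the closed convex hull of $\{h_m:m\in M_n\}$ contains a function $h^0$ and all the functions $h^0+T_\gamma(x,\cdot)$, where $\gamma$ is a nonzero finite measure with compact support in $J$. If $m\mapsto h_m$ is weak\* continuous, these functions belong to the scheme itself.*

*(ii) For $1<p\le\infty$, the following are equivalent:*

- *(a) a finite scheme of class $p$ reveals $x^*$;*
- *(b) there is a direct scheme of class $p$;*
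- *(c) for some finite measure $\gamma$ of full support in $X$, $T_\gamma(x,\cdot)\in\mathcal A_p$ for all $x\in X$.*

*Proof.* Part (i) is Step 5. In part (ii), (b) implies (a), and (a) implies (c) by Step 6. Given (c), choose $H(x,\cdot)$ with $N_p\le1$ and conditional expectation $T_\gamma(x,\cdot)$. The expected payment from announcing $x$ is

$$\int_{\theta\le x}\langle V_\theta,f\rangle\,d\gamma(\theta).$$

The integrand is positive below $x^*(f)$, zero at $x^*(f)$ and negative above it. As $\gamma$ charges every open interval, $x^*(f)$ is the only best answer. ∎

**Remark.** Some restriction such as continuity of the answers is indispensable. Let $z$ be real, and pay a manager who announces a distribution function $\Phi$ the bounded amount $-\int(\Phi(t)-\mathbf 1\{z\le t\})^2e^{-|t|}dt$. This reveals the law of $z$, and with it every statistic that this law determines. The possible $\Phi$ can be labelled by single real numbers.

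Continuity is automatic when $M$ is compact, expected payments are continuous in $m$, and best answers are unique. Proposition 1 itself assumes neither uniqueness of best answers nor any differentiability.

## II. Properties of the schemes

Unless stated otherwise, $x^*$ is now the $r$-quantile.

### 1) Case of additive errors

Let $z=y+e$, where $e$ is independent of $y$ and has an arbitrary known law $\nu$. The unknown measure $\gamma$ can then be removed from the criterion.

**Proposition 2.** *For $1<p\le\infty$, the following are equivalent:*

- *(a) for every bounded interval $Y$, a finite scheme of class $p$ reveals the $r$-quantile;*
- *(b) for every $L$ there is a function $W$, with $N_p(W)<\infty$ on $(-L,L)$, such that $\mathrm E\,W(y+e)=|y|$ for a.e. $|y|<L$.*

*In that case, if $Y$ has length at most $L$, a direct scheme is*

$$H(x,z)=(2r-1)x-W(z-x). \tag{8}$$

*Proof.* Under (8) the expected payment is $(2r-1)x-\mathrm E|y-x|$. Its derivative is $2(r-F(x))$, where $F$ is the distribution function of $y$. So (b) implies (a).

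Conversely, let $L\ge1$, $Y=(-3L,3L)$ and $J=(-1,1)$. The proof of Step 6 gives a measure $\gamma$ on $J$, of mass $\kappa>0$, with $T_\gamma(x,\cdot)\in\mathcal A_p$ for all $x$. Letting $x$ range over all of $\mathbb R$ in (2) adds no new functions.

For $|s|\le2L$, translating the payment shows that $y\mapsto T_\gamma(x-s,y-s)$ belongs to the set $\mathcal A_p$ associated with $(-L,L)$. That set is closed and convex, so it also contains the average of these functions over $s$. By Fubini's theorem,

$$
\int_{-2L}^{2L}T_\gamma(x-s,y-s)\,ds=\int_{-\infty}^x\big(r-\mathbf 1\{y\le t\}\big)\,\gamma([t-2L,t+2L])\,dt .
$$

The weight equals $\kappa$ for $|t|\le L$. For $|x|\le L$ and $|y|<L$, the right side is therefore $-\kappa(x-y)_+$ plus a term independent of $y$. Take $x=0$ and $x=L$, and use $|y|=2(-y)_+-(L-y)_++L$. ∎

Condition (b) does not involve $r$, so all quantiles stand or fall together. Whenever (a) holds, the center can reproduce in expectation a piecewise linear scheme of Weitzman's type.

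For $p=\infty$, the Hahn–Banach theorem turns (b) into an inequality. For every $L$ there must be a constant $C$ such that

$$\Big|\int|y|\,u(y)\,dy\Big|\le C\,\|\nu*u\|_1\qquad\text{for all }u\in L^1(-L,L).$$

### 2) Case of smooth measurements

The negative results below rest on one observation.

(K) *If, for every $x\in J$, the function $T_\gamma(x,\cdot)$ agrees a.e. on $J$ with a differentiable function, then $\gamma(J)=0$.*

Indeed, the function (3) is monotone in $y$, so the agreement holds everywhere on $J$. Thus $g$ is differentiable on $J$. The function (3) is constant to the right of $x$, so $g'(x)=0$ for every $x\in J$.

a) *Suppose $z$ has densities $k(y,\cdot)$ with respect to a $\sigma$-finite measure, and $s_y=\sqrt{k(y,\cdot)}$ is differentiable in $L^2$ at every $y$ in some interval $J$. Then no finite scheme of class 2 reveals the quantile.*

Let $N_2(W)\le1$ and $h(y)=\mathrm E[W\mid y]$. By Fatou's lemma, $\|Ws_y\|_2\le1$ for every $y\in J$. As in the classical argument [12], write

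$$
\frac{h(y')-h(y)}{y'-y}=\int\frac{s_{y'}-s_y}{y'-y}\;W\,(s_{y'}+s_y).
$$

As $y'\to y$, the first factor converges strongly in $L^2$. The second is bounded in $L^2$, and every sequence has a subsequence along which it tends a.e. to $2Ws_y$. So it converges weakly. Hence $h$ is differentiable on $J$, and (K) contradicts condition (c) of Proposition 1.

This covers normal, logistic, Laplace and Student errors, with any finite number of independent repeated measurements.

b) *If an additive error is normal, or is the sum of a nondegenerate normal term and an independent term, then no finite scheme reveals the quantile, even in class 1.*

By averaging the payment over the second term, we may suppose that the error is normal, with density $\varphi$. Let $\delta>0$ be smaller than the distance from $J$ to the ends of $Y$. There is a constant $C$ with

$$|\varphi''(t)|\le C\,[\varphi(t-\delta)+\varphi(t+\delta)].$$

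So $N_1(H(m,\cdot))\le n$ implies $|h_m''|\le2Cn$ on $J$, in the sense of distributions. This bound passes to the closed convex hull. Part (i) of Proposition 1 then contradicts (K).

The same argument applies when $y$ is observed exactly and each $H(m,\cdot)$ has a locally bounded second derivative. Auxiliary reports cannot smooth away the kink in Thomson's schemes.

### 3) Existence of bounded schemes

**Proposition 3.** *Let the additive error have a density $\varphi$ whose distributional derivative is*

$$
D\varphi=\sum_{j=1}^Nc_j\delta_{a_j}+w,\qquad c_j\ne0,\quad a_1<\dots<a_N,\quad w\in L^1(\mathbb R).
$$

*Let $Y$ be a bounded interval. A finite scheme of class $\infty$ reveals the $r$-quantile if and only if $N\ge1$, that is, if and only if $\varphi$ has a jump. In that case there is a direct scheme bounded uniformly in $x$ and $z$.*

Every log-concave density satisfies the hypothesis. It is bounded, unimodal, and locally Lipschitz in the interior of its support.

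*Proof.* If $N=0$ and $W$ is bounded, then $\int W(z)\varphi(z-y)\,dz$ is continuously differentiable in $y$. Proposition 1 and (K) rule out a finite scheme.

Let $N\ge1$ and $I=(-L,L)$. We claim that for some $C$,

$$
\|u\|_1\le C\,\|D\varphi*u\|_1\qquad\text{for all }u\in L^1(I). \tag{9}
$$

Let $A=\sum_jc_j\delta_{a_j}$. Then

$$
c_1u(y)=(A*u)(y+a_1)-\sum_{j\ge2}c_j\,u\big(y-(a_j-a_1)\big).
$$

If $N\ge2$, cut $I$ into finitely many intervals of length at most $a_2-a_1$, and estimate $u$ on them from left to right. This gives $\|u\|_1\le C'\|A*u\|_1$. For $N=1$ that inequality is immediate.

Convolution with $w$ is a compact operator from $L^1(I)$ to $L^1(\mathbb R)$. To see this, approximate $w$ in $L^1$ by continuous functions of compact support and apply the Arzelà–Ascoli theorem.

Suppose (9) fails. Then there are $u_i$ of norm 1 with $D\varphi*u_i\to0$. Along a subsequence $w*u_i$ converges. Hence $A*u_i$ converges, and therefore so does $u_i$. The limit $u$ has norm 1 and satisfies $D\varphi*u=0$. Since $\hat\varphi\ne0$ near the origin, the entire function $\hat u$ vanishes on an interval. Thus $u=0$, a contradiction.

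By (9) and the Hahn–Banach theorem, there is a bounded $W$ such that

$$
\int W\,(D\varphi*u)\,dz=-\int u(y)\operatorname{sign}(y)\,dy\qquad\text{for all }u\in L^1(I).
$$

Put $h(y)=\mathrm E\,W(y+e)$. For smooth $u$ with compact support in $I$, the left side equals $\int hu'\,dy$. So $h(y)-|y|$ is constant on $I$. Subtracting this constant from $W$ gives condition (b) of Proposition 2, and (8) is the required scheme. ∎

The jump may lie anywhere, and the error need not be one-sided.

Thomson's uniform family gives an explicit example with a multiplicative error. Let $Y=(0,\infty)$, and let recorded output $z$ be uniform on $[0,y]$. The scheme

$$
H(x,z)=\frac{\mathbf 1\{z\le x\}-r}{x}
$$

has expected payment $\mathrm E[1/\max(x,y)]-r/x$, whose derivative is $(r-F(x))/x^2$. It elicits the quantile of the unobserved ceiling.

### 4) Case of unbounded payments

The admissible errors depend on how much risk the payments may carry. *Let $z=y-e$, where $e$ has density $t^{\alpha-1}\exp(-t)/\Gamma(\alpha)$ on $t>0$, with $\alpha>1$. For $1<p<\infty$, the conditions of Proposition 2 hold if and only if $\alpha<1+1/p$.*

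On a bounded interval, each of $|y|$ and $y_+$ is an affine function of translates of the other. So we may use $y_+$ in condition (b). Let $I^\alpha$ denote convolution with $t_+^{\alpha-1}/\Gamma(\alpha)$. Then

$$\mathrm E\,W(y-e)=\exp(-y)\,I^\alpha[\exp(\cdot)W](y).$$

For $\alpha<2$, termwise integration shows that

$$
W_0(z)=\mathbf 1\{z>0\}\exp(-z)\sum_{j\ge0}\frac{(j+1)\,z^{\,j+1-\alpha}}{\Gamma(j+2-\alpha)}
$$

has expectation $y_+$. This is Abel's inversion. The function $W_0$ is locally in $L^p$ exactly when $p(\alpha-1)<1$. Since the error density is bounded, this proves sufficiency.

Conversely, let $\alpha<2$, and let $W$ be of class $p$ on $(-1,1)$ with expectation $y_+$. The moment bound at a point $y>3/4$ shows that $W\in L^p(K)$, where $K=(-\tfrac12,\tfrac12)$. Put $R=\exp(\cdot)(W-W_0)$, so that $I^\alpha R=0$ on $K$.

The part of $R$ to the left of $K$ contributes to $I^\alpha R$ a function that is bounded and smooth on $K$. Hence $I^\alpha(R\mathbf 1_K)$ is bounded and smooth on $K$. It vanishes to the left of $K$, so applying $I^{2-\alpha}$ preserves smoothness on $K$. Thus $I^2(R\mathbf 1_K)$ is smooth on $K$, and so is $R$. It follows that $W_0$ is in $L^p$ near 0, which requires $\alpha<1+1/p$.

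If $\alpha\ge2$, write $e$ as a sum of two independent gamma variables, the first of shape $1+1/p$. Averaging $W$ over the second does not increase $N_p$, and reduces this case to the previous one.

### 5) Probabilities are harder to elicit than quantiles

Consider Savage's problem [17] of eliciting $F(\theta)$ for a fixed $\theta\in Y$. Here $V_x=\mathbf 1\{y\le\theta\}-x$. If $\gamma$ has full support, $T_\gamma(x,\cdot)$ is a positive multiple of $\mathbf 1\{y\le\theta\}$ plus a constant. By Proposition 1, a finite scheme of class $p>1$ exists only if this indicator has an unbiased estimator of class $p$.

If an additive error has a density and $W$ is bounded, $\mathrm E\,W(y+e)$ is continuous in $y$. So *no finite scheme with bounded payments reveals $F(\theta)$.* Under any error with a jump as in Proposition 3, the center can obtain the point at which $F$ reaches a prescribed height, but not the height of $F$ at a prescribed point.

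For the same reason, the quantile then solves no bounded moment condition in $z$. The conditional expectation of such a moment function would have to be a nonzero multiple of $r-\mathbf 1\{y\le x\}$. The quantile is elicited by one number all the same.

### 6) Expected shortfall

Let $Y\subset(0,\infty)$ be a bounded interval. The mean capacity in the worst fraction $r$ of cases is

$$
\sigma(f)=\max_x\ \big[x-\mathrm E(x-y)_+/r\big].
$$

The maximum is attained only at the quantile. If a scheme reveals $\sigma$, then $\sigma$ is constant on any segment whose ends share a best answer. The maximizer at the midpoint is then a maximizer at both ends. So the scheme also reveals the quantile, and each of the impossibility results for the quantile applies to $\sigma$.

Conversely, under condition (b) of Proposition 2 the function $x-(x-y)_+/r$ has an unbiased estimator $Q(x,z)$ of class $p$. Following the construction of [9, 10], pay $tQ(x,z)-t^2/2$ for the message $(x,t)$, with $t>0$. The unique best answer is $(x^*(f),\sigma(f))$. Thus, for additive errors and $1<p\le\infty$, if finite schemes of class $p$ reveal $\sigma$ on every bounded range, two numbers suffice.

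### 7) Plans that will be revised

Part (i) of Proposition 1 also applies when the missing observation is replaced by a later message. Let $y\in(0,1)$ be the probability that the manager will assign next year to the completion of a project. Today he knows the density of $y$ and sends a message $m$. Next year he learns $y$ and sends a second message of any kind. He is paid according to both messages and the fate of the project, and payments are bounded for each $m$.

Chambers and Lambert [3] show that the whole distribution of $y$ can be elicited today. *No quantile of $y$ can be revealed by a first message that is finite in the sense of Section I.*

The value $h_m(y)$ of the second stage is a supremum of affine functions, hence convex. Convexity passes to the closed convex hull. So $h^0$ and all the functions $h^0+T_\gamma(x,\cdot)$ of Proposition 1 are convex. By (3), $g$ is then locally Lipschitz.

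Let $x$ be a point where $h^0$ and $g$ are differentiable. At $y=x$, the left derivative of $h^0+T_\gamma(x,\cdot)$ exceeds its right derivative by $g'(x)\ge0$. Convexity forces $g'(x)=0$. This holds for almost every $x$, so $\gamma=0$, a contradiction.

**Remark.** We have not decided whether part (ii) of Proposition 1 holds for $p=1$, where the compactness argument of Step 6 fails. Vector-valued statistics whose components do not separately satisfy (1) are also outside its scope.
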